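\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Parallel dynamics of the Blume-Emery-Griffiths neural network:\\ a short proof of the recursive scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the recursive scheme for the local fields and order parameters of the fully connected Blume-Emery-Griffiths network under zero-temperature parallel dynamics. It covers every loading, every pattern activity and any fixed number of time steps. The existence of an approximate trajectory with the predicted statistics is formulated as a ground-state problem. This problem is solved by construction for Gaussian patterns, and its energy per site is shown to be the same for three-state patterns. The dynamics is never expanded or differentiated. The scheme of Boll\'e, Busquets Blanco and Shim is confirmed for the first three time steps. From the fourth step on it needs the memory terms predicted by the generating functional method, and an example proves that these cannot be omitted.
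\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) network stores three-state patterns by means of a bilinear and a biquadratic Hebbian coupling, a choice motivated by information theory \cite{DK,BV}. When the architecture is fully connected, each neuron acts back on itself through all the others. The central limit theorem then no longer applies directly to the local fields after the first update.

Boll\'e, Busquets Blanco and Shim \cite{BBS} treated this feedback at zero temperature by a signal-to-noise analysis. Their main result is a recursive scheme in which each local field is the sum of a signal, a discrete noise built from earlier states of the neuron, and a Gaussian noise. Their derivation is heuristic, and the scheme needs a correction. Together with Verbeiren they later applied the generating functional method and found agreement for three time steps, with numerical evidence of deviations afterwards \cite{BBSV}. For the Hopfield model the deviations were traced to neglected responses to earlier times \cite{BBV}. The equations proved below for all times are those of \cite{BBS} with these responses restored, as predicted in \cite{BBSV,BBV}. We also prove that the uncorrected equations are right for three steps and can be false at the fourth.

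We know of no earlier rigorous proof for the BEG network, but much is known about related iterations. For Gaussian matrices one has the conditioning technique of Bolthausen \cite{Bo,BM}, which Reeves \cite{Re} has turned into a direct coupling with the limiting process. The laborious part is the passage to non-Gaussian entries. It has been carried out by diagrammatic expansions of polynomial iterations \cite{BLM,WZF}, or by inductive estimates of the way the iterates depend on individual entries or rows of the matrix \cite{CL,Han,DGPZ}. The closest result is the cavity proof of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}. It treats Lipschitz updates and one matrix with independent entries, and rests on moment bounds for mixed derivatives of all orders of the iterates. The BEG network adds two difficulties: its gain function is discontinuous, and it has two pattern matrices, one of which is a function of the other.

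Here we avoid these expansions and estimates by not comparing trajectories for different pattern distributions at all. We only ask whether \emph{some} array with the predicted statistics nearly satisfies the equations of motion. For a fixed array these equations are linear in the pattern matrices, so one Taylor expansion shows that the answer is the same as for Gaussian patterns. The true trajectory must then follow that array. The two additional difficulties cost almost nothing: the matrices need only be uncorrelated, and the gain function need only be continuous almost everywhere.

Several ingredients are borrowed. The Gaussian step is a version, run backwards in time, of the conditioning and coupling arguments of \cite{Bo,BM,Re}. Comparing a true with an approximate trajectory through the operator norm is also standard there. Lindeberg replacement in a free energy is the usual proof of universality of spin-glass ground states \cite{CH,Ch}. Replacement arguments have also been applied to path densities of Langevin dynamics \cite{DLZ} and to iterated linear programs \cite{ZL}. What we believe to be new is the reduction of the whole deterministic dynamics to a single ground-state problem, in Section~\ref{sec:three}.

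Section~\ref{sec:mod} recalls the model, and Section~\ref{sec:scheme} sets up the scheme and states the result. An approximate trajectory is found for Gaussian patterns in Section~\ref{sec:gauss} and for three-state patterns in Section~\ref{sec:three}. Section~\ref{sec:fields} completes the proof, and Section~\ref{sec:con} concludes. The first three time steps are compared with \cite{BBS} in Appendix~A, and the fourth in Appendix~B.

\section{The model}
\label{sec:mod}

Fix $0<a<1$ and $\alpha>0$. There are $N$ neurons with values in $\{-1,0,1\}$ and $p$ patterns, with $p/N\to\alpha$. The pattern entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. With $\eta_i^\mu=((\xi_i^\mu)^2-a)/(a(1-a))$, the couplings and local fields are
\begin{gather}
J_{ij}=\frac1{a^2N}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1N\sum_{\mu=1}^p\eta_i^\mu\eta_j^\mu,\\
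h_{N,i}(t)=\sum_{j\ne i}J_{ij}\sigma_{N,j}(t),\qquad
\theta_{N,i}(t)=\sum_{j\ne i}K_{ij}\sigma_{N,j}^2(t).
\end{gather}
The zero-temperature parallel dynamics is
\begin{equation}
\sigma_{N,i}(t+1)=g\big(h_{N,i}(t),\theta_{N,i}(t)\big),\qquad
g(h,\theta)=\operatorname{sign}(h)\,\Theta(|h|+\theta).
\end{equation}
The gain function is locally constant off the union $\Gamma$ of the three lines $h=0$ and $h=\pm\theta$. On $\Gamma$ any fixed measurable convention with values in $\{-1,0,1\}$ may be used.

Only the first pattern is condensed initially. By this we mean that the pairs $(\xi_i^1,\sigma_{N,i}(0))$ are independent copies of a pair $(\xi,\sigma(0))$ and are independent of the other patterns. We assume $q_0=\E\,\sigma^2(0)>0$, which is implied by the positive initial overlap required in \cite{BBS}. The retrieval overlap, the modified activity overlap and the neural activity are
\begin{equation}
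m_N(t)=\frac1{aN}\sum_i\xi_i^1\sigma_{N,i}(t),\quad
l_N(t)=\frac1N\sum_i\eta_i^1\sigma_{N,i}^2(t),\quad
q_N(t)=\frac1N\sum_i\sigma_{N,i}^2(t).
\end{equation}

\section{Recursive dynamical scheme}
\label{sec:scheme}

The two fields have the same algebraic form. We call them \emph{channels} and use the common notation
\[
\begin{array}{c|cccc}
\text{channel}&y&v&x&\kappa\\ \hline
h&h&\sigma&\xi/\sqrt a&1/a\\
\theta&\theta&\sigma^2&\sqrt{a(1-a)}\,\eta&1/(a(1-a))
\end{array}
\]
A formula containing these symbols, or quantities derived from them, is to be read once for each channel. A subscript $h$ or $\theta$ is added when needed. The variables $x_h$ and $x_\theta$ are bounded and centred, with variance one. They are uncorrelated because $\xi$ is symmetric.

Let $n=p-1$, and let $A$ be the $n\times N$ matrix with entries $A_{\mu i}=x_i^\mu/\sqrt N$, $\mu>1$. For vectors of any dimension we put
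\[
\langle u,u'\rangle=\frac1N\sum_k u_ku'_k,\qquad |u|^2=\langle u,u\rangle .
\]
Separating the first pattern and the self-coupling gives
\begin{equation}\label{field}
y_N(t)=\kappa\big[x^1\langle x^1,v_N(t)\rangle+A^{\top}r_N(t)-d\,v_N(t)\big],
\qquad r_N(t)=Av_N(t),
\end{equation}
where $d$ is diagonal with entries $d_i=N^{-1}\sum_{\mu=1}^p(x_i^\mu)^2$. The components of $r_N(t)$ are the residual overlaps. Those of \cite{BBS} are $a^{-3/2}$ times ours in channel $h$, and $(a(1-a))^{-1/2}$ times ours in channel $\theta$.

We now define the limiting process. For each channel take standard Gaussian variables $z(t)$ and $f(t)$, $t\ge0$, all independent of each other and of $(\xi,\sigma(0))$. Suppose that $\sigma(0),\dots,\sigma(t)$ and the noises $\zeta(0),\dots,\zeta(t-1)$ have been constructed. Put
\begin{equation}\label{MC}
M(t)=\E[x\,v(t)],\qquad C(t,s)=\E[v(t)v(s)].
\end{equation}
Define the response $G$ by $G(t,s)=0$ for $s\ge t$ and
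\begin{equation}\label{G}
\sum_{s<t}G(t,s)\zeta(s)=\text{the $L^2$ projection of $v(t)$ on }
\operatorname{span}\{\zeta(s):s<t\}.
\end{equation}
With matrices acting on the time index, let $C=LL^\top$ be the Cholesky factorization and set
\begin{gather}
R=(I-G)^{-1},\qquad B=RL,\label{RB}\\
r=Bf,\qquad \zeta=\sqrt\alpha\,Bz,\qquad w=\zeta+\alpha Rv,\label{rw}\\
y(t)=\kappa\big[xM(t)+w(t)-\alpha v(t)\big],\qquad
\sigma(t+1)=g\big(h(t),\theta(t)\big).\label{y}
\end{gather}
The matrices $G,L,R,B$ are lower triangular, so each time step adds a row and leaves the earlier rows unchanged.

The construction never degenerates. Assume that $v(0),\dots,v(t)$ are linearly independent in $L^2$ in each channel, which holds for $t=0$ since $q_0>0$. Then $B(s,s)=L(s,s)>0$ for $s\le t$, so the $\zeta(s)$ are linearly independent and (\ref{G}) determines $G$. Condition on $\xi$, $\sigma(0)$ and all $z(s)$ with $s<t$. This fixes $\sigma(0),\dots,\sigma(t)$ and leaves $(h(t),\theta(t))$ a non-degenerate Gaussian pair. Hence $\sigma(t+1)$ takes all three values with positive conditional probability, and $v(t+1)$ is not a linear combination of its predecessors. This closes the induction and also shows that
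\begin{equation}\label{null}
\Pr\big[(h(t),\theta(t))\in\Gamma\big]=0\qquad\text{for all }t.
\end{equation}

To see the structure found in \cite{BBS}, write
\[
m(t)=\tfrac1a\E[\xi\sigma(t)],\qquad l(t)=\E[\eta\sigma^2(t)],\qquad
q(t)=\E\,\sigma^2(t),\qquad D=RCR^\top .
\]
The signal $\kappa xM(t)$ equals $\xi m(t)/a$ in channel $h$ and $\eta l(t)$ in channel $\theta$. By (\ref{y}), each field is the sum of this signal, the discrete noise $\alpha\kappa\sum_{s<t}R(t,s)v(s)$ and the Gaussian noise $\kappa\zeta(t)$, which has covariance $\alpha\kappa^2D$. Multiplying (\ref{rw}) by $I-G$ gives the recursions
\begin{align}
r(t)&=\sum_{s<t}G(t,s)\,r(s)+\rho(t),\label{recr}\\
h(t)&=\frac\xi a m(t)+\sum_{s<t}G_h(t,s)\Big\{h(s)-\frac\xi am(s)+\frac\alpha a\sigma(s)\Big\}+\phi_h(t),\label{rech}\\
\theta(t)&=\eta l(t)+\sum_{s<t}G_\theta(t,s)\Big\{\theta(s)-\eta l(s)+\frac{\alpha}{a(1-a)}\sigma^2(s)\Big\}+\phi_\theta(t).\label{rect}
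\end{align}
Here $\rho=Lf$ and $\phi=\kappa\sqrt\alpha\,Lz$ are centred Gaussian sequences with covariances $C$ and $\alpha\kappa^2C$, and $C(t,t)=q(t)$. The recursions of \cite{BBS} retain only the term $s=t-1$, whose coefficient is the susceptibility $\chi(t-1)=G(t,t-1)$.

The scheme is exact in the following sense. Recall that convergence in the quadratic Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments, and also to weak convergence together with uniform integrability of squares \cite[Ch.~6]{Vi}.

\medskip\noindent\textbf{Theorem.}
\emph{Fix $\tau\ge0$ and let $N\to\infty$. The empirical law over the sites $i$ of
\[
\big(\xi_i^1,\ (\sigma_{N,i}(t),h_{N,i}(t),\theta_{N,i}(t))_{t\le\tau}\big)
\]
converges in $W_2$, in probability, to the law of $(\xi,(\sigma(t),h(t),\theta(t))_{t\le\tau})$ defined by (\ref{MC})--(\ref{y}). In the same sense, the joint empirical law over $\mu>1$ of the residual overlaps up to time $\tau$ converges to that of two independent centred Gaussian sequences with covariances $D_h$ and $D_\theta$.}

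\medskip
In particular $m_N(t)$, $l_N(t)$, $q_N(t)$ and the empirical variances of the residual overlaps converge in probability to $m(t)$, $l(t)$, $q(t)$ and $D(t,t)$. By exchangeability, the fields at a fixed site and the overlaps with a fixed pattern $\mu>1$ converge in distribution to the stated limits.

In the proof all times are at most $\tau$, and $c$ denotes positive constants independent of $N$. We write $u\approx u'$ if $|u-u'|\to0$ in probability. We regard the pairs $(\xi_i^1,\sigma_{N,i}(0))$ as the first $N$ terms of one infinite sequence and condition on that sequence. They are thus deterministic, with empirical law tending to that of $(\xi,\sigma(0))$. Bounded convergence removes the conditioning at the end.

The only fact needed about random matrices is the elementary norm bound \cite[Thm.~4.4.5]{Ve}: if $\sqrt NA$ has independent, centred, uniformly sub-Gaussian entries and $n=O(N)$, then
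\begin{equation}\label{norm}
\Pr\big[\|A\|_{\rm op}\le c\big]\to1\qquad\text{for some }c.
\end{equation}

\section{Gaussian patterns}
\label{sec:gauss}

Choose any vectors $z_t\in\mathbb R^N$ and $f_t\in\mathbb R^n$, for each time and channel. Insert their components for $z(t)$ and $f(t)$ in (\ref{rw})--(\ref{y}), keeping the deterministic coefficients $M,R,B$ and using the given initial pair at each site. This produces vectors $\bar\sigma(t),\bar v(t),\bar w(t),\bar y(t)\in\mathbb R^N$ and $\bar r(t)\in\mathbb R^n$, which together we call a \emph{candidate}. Every candidate satisfies $\bar\sigma(0)=\sigma_N(0)$ and
\begin{equation}\label{cand}
\bar y(t)=\kappa\big[x^1M(t)+\bar w(t)-\alpha\bar v(t)\big],\qquad
\bar\sigma_i(t+1)=g\big(\bar h_i(t),\bar\theta_i(t)\big).
\end{equation}
In view of (\ref{field}), we look for a candidate such that
\begin{equation}\label{fit}
A\bar v(t)\approx\bar r(t),\qquad A^\top\bar r(t)\approx\bar w(t)
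\qquad\text{for all }t\le\tau .
\end{equation}
In this section the $z_t$ and $f_t$ are independent standard Gaussian vectors. Around the resulting candidate we build two independent matrices, one per channel, that have independent $\mathcal N(0,1/N)$ entries and satisfy (\ref{fit}).

We first pass to orthonormal variables. Put $e=L^{-1}v$ and $T(t,s)=\E[e(t)z(s)]$, which vanishes for $s\ge t$. Definition (\ref{G}) says that $\sqrt\alpha\,GB=LT$. Since $B=L+GB$ and $Rv=Be$, we have
\begin{equation}
B=L\big(I+T/\sqrt\alpha\big),\qquad w=B\big(\sqrt\alpha\,z+\alpha e\big).
\end{equation}
With $e_t=(L^{-1}\bar v)(t)$ it therefore suffices to arrange
\begin{equation}\label{orth}
Ae_t\approx f_t+\frac1{\sqrt\alpha}\sum_{s<t}T(t,s)f_s,\qquad
A^\top f_t\approx\sqrt\alpha\,z_t+\alpha e_t ,
\end{equation}
because multiplying these relations by $L$ and $B$ respectively gives (\ref{fit}). The law of large numbers, applied separately to the sites with each of the nine possible initial pairs, gives in probability
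\begin{equation}\label{lln}
\langle e_t,e_s\rangle\to\delta_{ts},\qquad
\langle f_t,f_s\rangle\to\alpha\delta_{ts},\qquad
\langle e_t,z_s\rangle\to T(t,s).
\end{equation}

Start from two independent matrices with independent $\mathcal N(0,1/N)$ entries, independent of the candidate. For $s=\tau,\tau-1,\dots,0$, perform the following two operations in the order shown:
\begin{align}
A^\top&\leftarrow A^\top+\big(|f_s|z_s-A^\top f_s\big)\,\frac{\langle f_s,\cdot\,\rangle}{|f_s|^2},\label{opz}\\
A&\leftarrow A+\big(|e_s|f_s-Ae_s\big)\,\frac{\langle e_s,\cdot\,\rangle}{|e_s|^2}.\label{opf}
\end{align}
An operation with zero denominator is skipped. The first overwrites $A^\top f_s$ by $|f_s|z_s$, and the second overwrites $Ae_s$ by $|e_s|f_s$.

These operations preserve the law of the matrices. List the Gaussian vectors as $f_0,z_0,f_1,z_1,\dots$, with both channels at each place. They are inserted in the reverse order, and the direction used to insert a vector ($f_s$ for $z_s$, and $e_s$ for $f_s$) depends only on earlier members of the list. Suppose that the current matrices have the Gaussian law and are independent of the list up to and including the vector about to be inserted. Given the earlier members, the operation replaces the component of a Gaussian matrix along a fixed direction by an independent copy. The new matrices therefore have the same law and are independent of those earlier members, which closes the induction. In particular (\ref{norm}) holds at every stage.

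To check (\ref{orth}), we first follow $Ae_t$. Just after (\ref{opf}) with $s=t$ it is $\approx f_t$. The operations (\ref{opf}) with $s<t$ change it negligibly, because $\langle e_s,e_t\rangle\to0$. The operation (\ref{opz}) with $s<t$ adds
\[
\frac{|f_s|\langle z_s,e_t\rangle-\langle f_s,Ae_t\rangle}{|f_s|^2}\,f_s
\approx\frac{T(t,s)}{\sqrt\alpha}f_s .
\]
Here $\langle f_s,Ae_t\rangle\to0$ by (\ref{lln}), since at that stage $Ae_t$ is approximately a fixed combination of $f_{s+1},\dots,f_t$. This gives the first relation.

Next we follow $A^\top f_t$. Just after (\ref{opz}) with $s=t$ it is $\approx\sqrt\alpha\,z_t$. The operations (\ref{opz}) with $s<t$ change it negligibly, because $\langle f_s,f_t\rangle\to0$. The operation (\ref{opf}) with $s\le t$ adds
\[
\frac{|e_s|\langle f_s,f_t\rangle-\langle e_s,A^\top f_t\rangle}{|e_s|^2}\,e_s
\approx\alpha\delta_{st}\,e_t ,
\]
since $e_s$ is asymptotically orthogonal to $z_t$, and also to $e_t$ when $s<t$. This gives the second relation, and hence (\ref{fit}) for Gaussian matrices.

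\section{Three-state patterns}
\label{sec:three}

We now show that the true pattern matrices also admit a candidate that satisfies (\ref{fit}) and has the right statistics. Write (\ref{fit}) as $\bA u(t)\approx u'(t)$, where
\[
\bA=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad
u(t)=\begin{pmatrix}\bar v(t)\\ \bar r(t)\end{pmatrix},\qquad
u'(t)=\begin{pmatrix}\bar w(t)\\ \bar r(t)\end{pmatrix}.
\]

Call a candidate \emph{typical} if all components of $u$ and $u'$ are at most $\log N$ in absolute value, and if the two empirical laws in the Theorem, formed with the barred vectors, lie within $W_2$-distance $\varepsilon_N$ of their claimed limits. Let $\varepsilon_N\to0$ slowly enough. By the law of large numbers and Gaussian tail bounds, the random candidate of Section~\ref{sec:gauss} is then typical with probability tending to one.

Let $P_S$ denote the projection on a set $S$ of coordinates. Since $W_2$ convergence implies uniform integrability of squares, we have, uniformly over typical candidates,
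\begin{equation}\label{ui}
|u(t)|\le c,\qquad
\max_{\#S\le\delta_NN}\big(|P_Su(t)|+|P_Su'(t)|\big)\to0
\quad\text{whenever }\delta_N\to0 .
\end{equation}
For $\bar w$ we use here that it differs from $\bar y/\kappa$ by a vector with bounded components.

The array $(u,u')$ has $O(N)$ components. Divide its range into cubes of side $1/N$, and keep one typical candidate from each cube that contains one. This gives a deterministic set $\Omega$ of typical candidates with
\begin{equation}\label{count}
\log\#\Omega\le cN\log N .
\end{equation}
Give each $\omega\in\Omega$ the energy
\begin{equation}
H(\omega)=\sum_{\text{channels}}\ \sum_{t\le\tau}\ \sum_k
\psi\big((\bA u(t)-u'(t))_k\big),\qquad \psi(b)=\frac{b^2}{1+b^2}.
\end{equation}
For Gaussian matrices, Section~\ref{sec:gauss}, the bound (\ref{norm}) and $\psi(b)\le b^2$ show that $\min_\Omega H/N\to0$ in probability. Since $0\le H\le cN$, this also holds in expectation.

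To change the law of the matrices, consider for $\beta\ge1$ the free energy
\[
F=-\frac1\beta\log\sum_{\omega\in\Omega}e^{-\beta H(\omega)},\qquad
0\le\min_\Omega H-F\le\frac{cN\log N}{\beta},
\]
where the inequality follows from (\ref{count}). Fix $(\mu,i)$. The pair of entries $((A_h)_{\mu i},(A_\theta)_{\mu i})$ occurs in only $4(\tau+1)$ terms of $H$, with coefficients at most $\log N$, and $\psi$ has bounded derivatives. Along any unit direction in the plane of this pair, the $j$th derivative of $H$ is thus at most $c\log^jN$ in absolute value, for $j\le3$. Denoting Gibbs averages by $[\,\cdot\,]$, we have
\[
F'''=[H''']-3\beta\big([H'H'']-[H'][H'']\big)+\beta^2\big[(H'-[H'])^3\big],
\]
so $F'''$ is bounded by $c\beta^2\log^3N$ for all values of the matrices.

The true pairs are independent for different $(\mu,i)$, and each has the same mean and covariance as a pair of independent $\mathcal N(0,1/N)$ variables. Expanding $F$ to second order in one pair shows that replacing it by a Gaussian pair changes $\E F$ by at most $c\beta^2N^{-3/2}\log^3N$. We replace the $nN$ pairs one at a time and take $\beta=N^{1/6}$. For the true patterns this gives
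\begin{equation}\label{ground}
\frac1N\,\E\min_\Omega H\le o(1)+\frac{c\log N}{\beta}+\frac{c\beta^2\log^3N}{\sqrt N}\longrightarrow0 .
\end{equation}

Because $\psi$ is bounded, (\ref{ground}) still allows a few very large errors in (\ref{fit}), such as a second condensed pattern would produce. We remove them by an independence argument. Let $\omega^*$ minimize $H$, and let $S^*$ be the set of coordinates at which its error $\bA u(t)-u'(t)$ exceeds one in absolute value, for some time and channel. Since $2\psi(b)\ge\min(b^2,1)$, both $\#S^*$ and the sum of the squared errors outside $S^*$ are at most $2\min H$. In particular there is a deterministic sequence $\delta_N\to0$ such that $\#S^*\le\delta_NN$ with probability tending to one.

For any set $S$ put $Q_S=I-P_S$, and let $\omega_S$ be the first candidate, in a fixed ordering of $\Omega$, that minimizes
\[
\mathcal E_S(\omega)=\sum_{\text{channels}}\ \sum_{t\le\tau}
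\big|Q_S\big(\bA Q_Su(t)-u'(t)\big)\big|^2 .
\]
By (\ref{norm}) and (\ref{ui}), replacing $u$ by $Q_{S^*}u$ changes $\bA u$ negligibly. Hence
\[
\mathcal E_{S^*}(\omega_{S^*})\le\mathcal E_{S^*}(\omega^*)\to0\qquad\text{in probability.}
\]
At each time and in each channel, the full error of $\omega_S$ is
\begin{equation}\label{split}
\bA u-u'=Q_S(\bA Q_Su-u')+(\bA P_Su-P_Su')+P_S\bA Q_Su .
\end{equation}
For $S=S^*$ the first term is $\approx0$ as just shown, and the second is $\approx0$ by (\ref{norm}) and (\ref{ui}).

For the third term, fix a deterministic set $S$. The candidate $\omega_S$ depends only on the entries $\xi_i^\mu$ with both indices outside $S$, whereas $P_S\bA Q_S$ contains only entries with exactly one index in $S$. Condition on the former. The components $Y_k$, $k\in S$, of $P_S\bA Q_Su$ then involve disjoint sets of entries, so they are independent. Each is a linear combination of independent, bounded, centred variables, with squared coefficients summing to at most $|u|^2\le c$. By Hoeffding's inequality there is a constant $\lambda>0$ with $\E e^{\lambda Y_k^2}\le2$. Markov's inequality gives, for every $\varepsilon>0$,
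\[
\Pr\big[\,|P_S\bA Q_Su|^2>\varepsilon\,\big]\le2^{\#S}e^{-\lambda\varepsilon N}.
\]
There are only $e^{o(N)}$ sets with $\#S\le\delta_NN$, so a union bound covers all of them, including $S^*$. The third term in (\ref{split}) is therefore also $\approx0$. We conclude that the typical candidate $\omega_{S^*}$ satisfies (\ref{fit}) for the true patterns.

\section{Local field distribution}
\label{sec:fields}

It remains to show that the network follows the candidate just found. We prove by induction that $\sigma_N(t)\approx\bar\sigma(t)$. At $t=0$ the two vectors are equal.

If the claim holds at time $t$, then $v_N(t)\approx\bar v(t)$ in both channels. By (\ref{norm}) and (\ref{fit}),
\begin{equation}\label{rclose}
r_N(t)=Av_N(t)\approx\bar r(t),\qquad A^\top r_N(t)\approx\bar w(t).
\end{equation}
Typicality gives $\langle x^1,v_N(t)\rangle\to M(t)$ in probability. Moreover $d\,v_N(t)\approx\alpha\bar v(t)$, because $\E(d_i-\alpha)^2\to0$ uniformly in $i$. Comparing (\ref{field}) with (\ref{cand}), we obtain
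\begin{equation}\label{yclose}
h_N(t)\approx\bar h(t),\qquad\theta_N(t)\approx\bar\theta(t).
\end{equation}

Fix $\delta>0$. If $\sigma_{N,i}(t+1)\ne\bar\sigma_i(t+1)$, then either the two pairs of fields at site $i$ are more than $\delta$ apart, or $(\bar h_i(t),\bar\theta_i(t))$ is within distance $\delta$ of $\Gamma$. The fraction of sites of the first kind tends to zero in probability, by (\ref{yclose}). By typicality, the fraction of the second kind has upper limit at most
\[
\Pr\big[\operatorname{dist}\big((h(t),\theta(t)),\Gamma\big)\le\delta\big],
\]
and this tends to zero with $\delta$, by (\ref{null}). Thus $\sigma_N(t+1)\approx\bar\sigma(t+1)$, and the induction is complete.

The states, fields and residual overlaps of the network are therefore $\approx$ those of a typical candidate at all times up to $\tau$. Pairing equal indices shows that the $W_2$-distances between the corresponding empirical laws tend to zero in probability. This proves the Theorem.\hfill$\square$

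\section{Conclusions}
\label{sec:con}

The recursive scheme for the zero-temperature BEG network has been proved, with its full memory, for all $\alpha>0$, all $0<a<1$ and any fixed number of time steps. The result includes the splitting of the local fields into signal, discrete noise and Gaussian noise, the evolution of the order parameters, and the independence of the two families of residual overlaps.

The feedback is computed only once, for Gaussian matrices, where it comes from the rank-one operations (\ref{opz})--(\ref{opf}). The pattern distribution is changed in a static problem whose entropy, of order $N\log N$, is small compared with the number of pattern entries. This is why no information is needed on how the trajectory depends on a single entry.

The limit $N\to\infty$ has been taken at fixed time. The stationary equations of \cite{BBS}, obtained there by neglecting part of the discrete noise and applying a Maxwell construction, are a separate approximation, about which nothing is claimed here.

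\section*{Appendix A}

We identify the susceptibilities and recover the first three time steps of \cite{BBS}. Let $\zeta$ be a centred Gaussian vector with invertible covariance $\Sigma$, and let $\Phi$ be bounded and measurable. Differentiating the density gives $\nabla_b\E\,\Phi(\zeta+b)|_{b=0}=\Sigma^{-1}\E[\zeta\,\Phi(\zeta)]$. Hence (\ref{G}) is equivalent to
\begin{equation}\label{resp}
G(t,s)=\frac{\partial}{\partial b}\,\E\,v(t)\Big|_{b=0}
\qquad\text{under the shift }\zeta(s)\to\zeta(s)+b,
\end{equation}
with all coefficients of the scheme held fixed. In particular
\begin{equation}\label{chi}
\chi_h(t)=\frac1a\,\partial_b\,\E\,g\big(h(t)+b,\theta(t)\big)\Big|_{0},\qquad
\chi_\theta(t)=\frac1{a(1-a)}\,\partial_b\,\E\,g^2\big(h(t),\theta(t)+b\big)\Big|_{0}.
\end{equation}
These are the susceptibilities of \cite{BBS}, evaluated with the joint law of the two fields. For $t\le1$ the fields are independent given $(\xi,\sigma(0))$, so the product of marginal densities used there gives the same values.

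The fields at time $t+1$ depend only on $\xi$, on $\zeta(t+1)$ and on $\sigma(0),\dots,\sigma(t)$. None of these is affected by a shift of $\zeta(t)$. Thus $G(t+2,t)=0$, as observed in \cite{BBSV,BBV}. Up to time $2$ the recursions (\ref{recr})--(\ref{rect}) therefore contain only the term $s=t-1$, and they give
\begin{align*}
y(0)&=\kappa\big[xM(0)+\zeta(0)\big],\\
y(1)&=\kappa\big[xM(1)+\alpha\chi(0)v(0)+\zeta(1)\big],\\
y(2)&=\kappa\big[xM(2)+\alpha\chi(1)\{v(1)+\chi(0)v(0)\}+\zeta(2)\big].
\end{align*}
The noise $\zeta$ has covariance $\alpha D$, where $D(0,0)=q_0$ and
\begin{align*}
D(1,0)&=C(1,0)+\chi(0)D(0,0),\\
D(2,0)&=C(2,0)+\chi(1)D(1,0),\\
D(1,1)&=q(1)+\chi^2(0)D(0,0)+2\chi(0)C(1,0),\\
D(2,2)&=q(2)+\chi^2(1)D(1,1)+2\chi(1)\{C(2,1)+\chi(0)C(2,0)\}.
\end{align*}
Up to the normalization noted below (\ref{field}), these are the fields and correlations used in Appendix~A of \cite{BBS}. The formulas given there for $m(t)$, $l(t)$ and $q(t)$ at $t=1,2,3$ thus follow from the Theorem.

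\section*{Appendix B}

We show that the additional memory terms cannot be dropped. Fix $\alpha>0$. Let $\sigma(0)=\xi$ when $\xi\ne0$, and let $\sigma(0)$ be an independent fair sign otherwise. Then $m(0)=q_0=1$ and $l(0)=0$. We prove that
\begin{equation}\label{G30}
G_h(3,0)>0\qquad\text{for all sufficiently small }a .
\end{equation}

First we compare the two feedback coefficients $\gamma=\alpha\kappa\chi(1)$. Let $\varrho$ be the joint density of $(ah(1),a\theta(1))$, and put
\[
I_1=\int_{-\infty}^{\infty}\varrho(b,-|b|)\,db,\qquad I_2=\int_0^\infty\varrho(0,b)\,db .
\]
From (\ref{chi}) we get $\chi_h(1)=I_1+2I_2$ and $\chi_\theta(1)=I_1/(1-a)$. Hence $\gamma_\theta>0$ and
\[
\gamma_h/\gamma_\theta=(1-a)^2\,(1+2I_2/I_1).
\]
Given $(\xi,\sigma(0))$, the variables $ah(1)$ and $a\theta(1)$ are independent Gaussians. For $a\le1/2$ their means and variances are uniformly bounded, because $|m(1)|\le1$, $|l(1)|\le2$ and $0\le\chi(0)=\E[v(1)\zeta(0)]/\alpha\le\alpha^{-1/2}$.

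The variances are also bounded below. Indeed $C_\theta(1,0)\ge0$, and $C_h(1,0)=a\,m(1)\ge0$ since $g$ is odd and non-decreasing in $h$. Therefore $D(1,1)\ge q(1)\ge\Pr[\theta(0)>0]=1/2$. It follows that $I_2/I_1$ stays bounded away from zero as $a\to0$, and so $\gamma_h>\gamma_\theta>0$ for small $a$.

Fix such an $a$. By Appendix~A,
\[
\sigma(3)=g\big(h'+\gamma_h\sigma(1),\ \theta'+\gamma_\theta\sigma^2(1)\big),
\]
where $h'$ and $\theta'$ depend only on $\xi$, $\sigma(0)$ and the noises at time $2$. Off $\Gamma$ we can write
\[
g(h,\theta)=\mathbf 1\{h>0,\ h+\theta>0\}-\mathbf 1\{h<0,\ h-\theta<0\},
\]
which does not decrease when $h$, $h+\theta$ and $h-\theta$ all increase. Since $\gamma_h>\gamma_\theta>0$, raising $\sigma(1)$ increases all three. A shift of $\zeta_h(0)$ by $b>0$ almost surely does not lower $\sigma(1)$, and hence does not lower $\sigma(3)$. On the event
\[
-b/a<h(0)<0,\qquad\theta(0)>0,\qquad|h'|<\gamma_h,\qquad\theta'>0,
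\]
the shift changes both $\sigma(1)$ and $\sigma(3)$ from $-1$ to $1$. Given $(\xi,\sigma(0))$, the four variables in this event form a non-degenerate Gaussian vector, so the event has probability at least $cb$ for small $b$. By (\ref{resp}) this proves (\ref{G30}).

Now $R(3,2)=\chi(2)$ and $R(3,1)=\chi(2)\chi(1)$, as in \cite{BBS}, but
\[
R(3,0)=\chi(2)\chi(1)\chi(0)+G(3,0).
\]
Subtracting from $h(3)$ the signal and the discrete noise given in \cite{BBS} therefore leaves $[\zeta_h(3)+\alpha G_h(3,0)\sigma(0)]/a$. This is a Gaussian plus an independent non-zero multiple of a fair sign. Its fourth cumulant is non-zero, so it is not Gaussian, contrary to the uncorrected scheme.

No other choice of the susceptibilities repairs that scheme. Its recursion for the residual overlaps, with the correlation parameters of \cite[Appendix~A]{BBS}, asserts that $(I-\hat G)D(I-\hat G)^\top=C$ for a matrix $\hat G$ supported on the first subdiagonal. Since $D=BB^\top$, uniqueness of the Cholesky factor forces $(I-\hat G)B=L=(I-G)B$. Thus $\hat G=G$, which contradicts (\ref{G30}).

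\end{document}
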